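\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\LARGE \bf
Exact feasibility condition for independently moving\\ bounding box constraints on a double integrator
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Robust control barrier functions (RCBFs) certify one constraint at a time, and their common safe set can become empty when the bounds move independently. We consider a double integrator in $\mathbb{R}^n$ with a compact convex input set, bounded input disturbances, and any number of two-sided position constraints with fixed directions and bounded accelerations. We prove that the constraints can be enforced from all states that strictly satisfy the individual RCBF inequalities if and only if the same is true for every $n$ linearly independent constraints alone. The condition is an explicit inclusion for the input set, and it is necessary even if the future of the bounds is known. When it holds, a locally Lipschitz safety filter without preview enforces the constraints for as long as they admit an interior point. For $n=1$, this filter succeeds for every initial state, motion of the bounds, and disturbance for which some input satisfies the constraints strictly.
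\end{abstract}

\section{Introduction}

Altitude corridors, lanes, and separation limits confine the position of a vehicle between bounds that are often set by other agents. The present values and rates of such bounds can be measured, but their future is unknown. Control barrier functions (CBFs) enforce constraints by modifying a nominal input \cite{ames}, and robust CBFs (RCBFs) do so for a single time-varying constraint under input limits and disturbances \cite{breeden}. For several constraints, the question is how much control authority turns the individual guarantees into a joint one.

One line of work checks given CBFs for compatibility \cite{tan,vertices} or adapts the controller online \cite{black,yang}. Another obtains compatibility from structure. In \cite{compositions}, CBFs with non-interfering gradients are designed on a reduced input set. Box constraints on as many outputs as there are inputs are treated in \cite{cohen} without input limits. Exact conditions for parallel families of constraints with linearly independent directions are given in \cite{mousavi}, and sufficient input bounds for second-order systems with linear constraints in \cite{alyaseen}. These structural results concern constant bounds. Closest to the present work, Spiller, Isbono, and Schitz \cite{spiller} prove mutual feasibility of two RCBFs for one scalar bounding box whose two bounds move at the same rate. If the entire future is known, the problem is related to Ilmanen's insertion lemma \cite{bernard} and to smooth selection \cite{fefferman}, neither of which provides a feedback law.

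This paper treats any number of independently moving two-sided constraints, with fixed and possibly dependent directions, on a double integrator in $\mathbb{R}^n$. We determine exactly which convex input sets allow all constraints to be enforced from every state that strictly satisfies the individual RCBF inequalities. Only $n$ constraints have to be examined at a time, and preview does not weaken the condition (Theorem~\ref{thm:main}). The constraint set must have an interior point, but no lower bound on its width and no upper bound on the speed of its faces is needed. For $n=1$ and under the same condition, our filter succeeds whenever any input satisfies the constraints strictly (Theorem~\ref{thm:scalar}). Without disturbances, a related law bounds the acceleration at almost every instant by that of the bounds at the same instant (Theorem~\ref{thm:pointwise}).

The RCBF inequalities themselves cannot always be maintained. We therefore relax them in an order given by the times to collision, while the position constraints are never relaxed. The rule adapts the nucleolus of cooperative game theory \cite{schmeidler,kohlberg,maschler}. It is useful here because unaccelerated motion preserves the order of the times to collision.

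Section~\ref{sec:background} recalls RCBFs. Section~\ref{sec:main} constructs the filter and proves the results. Section~\ref{sec:example} evaluates them for aerial vehicles.

\section{Background}
\label{sec:background}

Let $h(t,x)\le0$ be a constraint of relative degree two, and suppose that the input can achieve $\ddot h\le-a<0$ against every disturbance. Then
\begin{align}
H=h+\frac{|\dot h|\dot h}{2a}
\label{eq:H}
\end{align}
is an RCBF, and the set on which $h\le0$ and $H\le0$ is forward invariant under locally Lipschitz controllers that satisfy the RCBF condition \cite[Theorem~9]{breeden}. This set is described by the braking curve $\dot h\le\sqrt{-2ah}$.

In \cite{spiller}, the system is $\ddot x_1=u+w$ with $u\in[u_{lb},u_{ub}]$ and $|w|\le w_{\max}$, and the constraint is $l_{lb}\le x_1\le l_{ub}$. If $\dot l_{lb}=\dot l_{ub}$, $l_{lb}<l_{ub}$, $|\ddot l_{ub}|\le\ell$, and
\begin{align}
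\min\{u_{ub},-u_{lb}\}\ge \ell+a+w_{\max},
\label{eq:scalar}
\end{align}
then the two RCBF conditions are mutually feasible for a sufficiently large common gain.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $\Pi_X$ for the Euclidean projection onto a closed convex set $X$. Inequalities, maxima, and products of vectors are componentwise. Besides elementary convexity, we use one known fact: for a fixed matrix $C$, the projection of $y$ onto $\{v\mid Cv\le\beta\}$ is Lipschitz continuous in $(y,\beta)$ wherever this polyhedron is non-empty \cite{yen}.

\section{Main Results}
\label{sec:main}

Consider the system, in dimensionless variables,
\begin{align}
\dot x_1=x_2,\qquad \dot x_2=u+w,\qquad x_1,x_2\in\mathbb{R}^n,
\label{eq:sys}
\end{align}
with measurable $u(t)\in\mathcal U$ and $w(t)\in\mathcal W$. Both sets are non-empty and compact, and $\mathcal U$ is convex. The constraints are
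\begin{align}
l_{lb,j}(t)\le c_j^Tx_1\le l_{ub,j}(t),\qquad j=1,\dots,m,
\label{eq:box}
\end{align}
with unit vectors $c_j$ that span $\mathbb{R}^n$ and may repeat. Constraint $j$ has an acceleration limit $\ell_j\ge0$ and an RCBF parameter $a_j>0$. With $c_{m+j}=-c_j$, $l_j=l_{ub,j}$, $l_{m+j}=-l_{lb,j}$, $\ell_{m+j}=\ell_j$, and $a_{m+j}=a_j$, the constraints read
\begin{align}
h_i=c_i^Tx_1-l_i(t)\le0,\qquad i=1,\dots,2m.\notag
\end{align}
Let $C$ have the rows $c_i^T$, and let $H_i$ be given by (\ref{eq:H}) with parameter $a_i$. We abbreviate the slacks by $s=l-Cx_1$ and the rates of the bounds by $b=\dot l$.

The bounds are \emph{admissible on $[0,T)$}, $T\le\infty$, if each $\dot l_i$ is $\ell_i$-Lipschitz and $\mathcal P(t)=\{x_1\mid Cx_1\le l(t)\}$ has an interior point for all $t<T$. The data that strictly satisfy the individual RCBF inequalities form the set
\begin{align}
\mathcal S^{res}=\{(x_1,x_2,l,b)\mid h_i<0\ \land\ H_i<0\ \ \forall i\}.\notag
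\end{align}

A \emph{basis} $B$ is a set of $n$ indices with linearly independent $c_i$. Define the parallelotope
\begin{align}
\mathcal Z_B=\{z\in\mathbb{R}^n\mid |c_i^Tz|\le\ell_i+a_i\ \ \forall i\in B\}.\notag
\end{align}
The feasibility condition will be
\begin{align}
\mathcal Z_B\subseteq\mathcal U+w\quad\text{for all bases $B$ and all $w\in\mathcal W$}.
\label{eq:F}
\end{align}
For $n=m=1$ and $|w|\le w_{\max}$, this is (\ref{eq:scalar}).

For $d\in\mathbb{R}^{2m}$, let $C_B$ and $d_B$ consist of the rows indexed by $B$, and define
\begin{align}
Z(d)&=\operatorname{conv}\{C_B^{-1}d_B\mid B\text{ a basis}\},\notag\\
\chi&=\max_B\max_{\|d\|\le1}|C_B^{-1}d_B|.\notag
\end{align}
The set $Z(d)$ depends continuously on $d$, lies in the ball of radius $\chi\|d\|$, and satisfies
\begin{align}
Z(Cv+\tau d)=v+\tau Z(d),\qquad v\in\mathbb{R}^n,\ \tau\in\mathbb{R}.
\label{eq:Z}
\end{align}

We call $q\in\mathbb{R}^{2m}$ \emph{balanced} if, for every $y\ne0$,
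\begin{align}
\max\{q_i\mid c_i^Ty>0\}=\max\{q_i\mid c_i^Ty<0\}.
\label{eq:bal}
\end{align}
Both index sets are non-empty. When $y$ is fixed, we denote the two sides by $\max_+q$ and $\max_-q$. Constant vectors are balanced, and applying one non-decreasing function to all entries preserves (\ref{eq:bal}).

Condition (\ref{eq:bal}) is a form of Kohlberg's criterion \cite{kohlberg}, and the first part of the next proof follows the sequential construction of the nucleolus \cite{maschler}. The inclusion (\ref{eq:incl}) is related to a property of least-squares solutions \cite{bental}.

\begin{lemma}[Balanced solutions]
\label{lem:bal}
Let $\psi_i\colon\mathbb{R}\to\mathbb{R}$ be continuous, non-decreasing, and onto, and write $\psi(q)=(\psi_i(q_i))_i$. There is a unique $v\in\mathbb{R}^n$ such that $Cv=\psi(q^*)$ for some balanced $q^*$. Moreover,
\begin{align}
v\in Z(\psi(q))\quad\text{for every balanced }q.
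\label{eq:incl}
\end{align}
\end{lemma}
\begin{proof}
Set $E_0=\mathbb{R}^n$. Given an affine space $E_{k-1}$ of positive dimension, let $F_k$ contain the indices for which $c_i^Tv$ is not constant on $E_{k-1}$, and let
\begin{align}
Q_k(\theta)=\{v\in E_{k-1}\mid c_i^Tv\le\psi_i(\theta)\ \ \forall i\in F_k\}.\notag
\end{align}
These sets are compact, increase with $\theta$, are non-empty for large $\theta$, and have empty intersection. By compactness and continuity, there is a least $\theta_k$ with $Q_k(\theta_k)\ne\emptyset$. Let $I_k\subseteq F_k$ index the inequalities that are equalities on all of $Q_k(\theta_k)$. Averaging gives a point $v_k\in Q_k(\theta_k)$ at which all other inequalities are strict. Hence $I_k\ne\emptyset$, since otherwise $\theta_k$ could be lowered. Define
\begin{align}
E_k=\{v\in E_{k-1}\mid c_i^Tv=\psi_i(\theta_k)\ \ \forall i\in I_k\}.\notag
\end{align}
The dimension drops in every step, and $v_k\in Q_{k+1}(\theta_k)$ gives $\theta_{k+1}\le\theta_k$. After at most $n$ steps, a single point $v$ remains.

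If $c_i^Tv$ first becomes constant on $E_k$, then $c_i^Tv=c_i^Tv_k\le\psi_i(\theta_k)$. Choose $q_i^*\le\theta_k$ with $\psi_i(q_i^*)=c_i^Tv$, taking $q_i^*=\theta_k$ for $i\in I_k$. Given $y\ne0$, let $k$ be the first step at which $y$ is not parallel to $E_k$. All indices with $c_i^Ty\ne0$ lie in $F_k$ and thus have $q_i^*\le\theta_k$. At least one of them lies in $I_k$. Both signs of $c_i^Ty$ occur in $I_k$, because otherwise a small step from $v_k$ along $y$ or $-y$ would remain in $Q_k(\theta_k)$ and make an inequality of $I_k$ strict. Both sides of (\ref{eq:bal}) therefore equal $\theta_k$, and $q^*$ is balanced.

Now let $q$ be balanced and $d=\psi(q)$. Let $X$ be the polyhedron of all $z$ such that, for each $i$, the number $c_i^Tz-d_i$ is zero or has the sign of $c_i^Tv-d_i$. It contains $v$. Suppose that $X$ has a recession direction $y\ne0$. Then $c_i^Ty>0$ implies $\psi_i(q_i^*)>\psi_i(q_i)$ and hence $q_i^*>q_i$. Likewise, $c_i^Ty<0$ implies $q_i^*<q_i$. This yields
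\begin{align}
{\max}_+q^*>{\max}_+q={\max}_-q>{\max}_-q^*,\notag
\end{align}
a contradiction. Thus $X$ is bounded. Its vertices have the form $C_B^{-1}d_B$, which proves (\ref{eq:incl}). Finally, if $Cv'=\psi(q)$ with $q$ balanced, then $v\in Z(Cv')=\{v'\}$.
\end{proof}

We next relax the RCBF inequalities. Fix $\varepsilon\in(0,1)$ and set
\begin{align}
\gamma_i(s_i)&=\sqrt{2(1-\varepsilon)a_is_i+\varepsilon^2}-\varepsilon,\notag\\
\mu&=\varepsilon\min_ia_i,\qquad \Lambda=\max\{1,\max_ia_i/\varepsilon\}.\notag
\end{align}
As $\varepsilon\to0$, $\gamma_i$ tends to the braking curve $\sqrt{2a_is_i}$. Furthermore, $\gamma_i(0)=0$ and
\begin{align}
0\le\gamma_i'\le\Lambda,\qquad 0\le\gamma_i\gamma_i'\le a_i-\mu.
\label{eq:gamma}
\end{align}
For $s>0$ and $q\ge0$, let
\begin{align}
\varphi_i(s_i,q_i)=\max\{\gamma_i(s_i),\,s_iq_i\}.\notag
\end{align}
A vector $p\in\mathbb{R}^{2m}$ of approach rates is \emph{permitted at $s$} if there is a balanced $q\ge0$, called a \emph{certificate}, such that
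\begin{align}
p_i\le\varphi_i(s_i,q_i),\quad\text{with equality if }q_i>0.\notag
\end{align}
If $p_i$ exceeds its braking curve, then $1/q_i=s_i/p_i$ is the time to collision with bound $i$. Define
\begin{align}
\mathcal V(s,b)&=\{v\in\mathbb{R}^n\mid Cv-b\text{ is permitted at }s\},\notag\\
r&=\max_y\min_i(s_i-c_i^Ty),\qquad \rho=\|b\|/r,\notag
\end{align}
and $K=\max\{\Lambda,\rho\}$. The number $r\ge\min_is_i$ is the inradius of $\mathcal P(t)$. Hence $\rho$ and $K$ do not depend on the state, and they are continuous in $t$ on $[0,T)$.

\begin{lemma}[Relaxed RCBF constraints]
\label{lem:V}
For all $s>0$ and all $b$, the following statements hold.
\begin{enumerate}
\item[(a)] If $p$ is permitted at $s$, then $\mathcal V(s,b)\cap Z(b+p)\ne\emptyset$. In particular, $\mathcal V(s,b)\ne\emptyset$.
\item[(b)] For $v\in\mathcal V(s,b)$, the vector $Cv-b$ has a certificate with all $q_i\le\rho$. In particular, $Cv-b\le Ks$.
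\item[(c)] The vector $\bar\gamma(s,b)=\max\{\gamma(s),Cv-b\}$ is the same for all $v\in\mathcal V(s,b)$, it is locally Lipschitz in $(s,b)$, and
\begin{align}
\mathcal V(s,b)=\{v\mid Cv-b\le\bar\gamma(s,b)\}.
\label{eq:V}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $q$ certify $p$. Set $\psi_i(\theta)=b_i+\varphi_i(s_i,\theta)$ for $\theta\ge0$ and $\psi_i(-1)=b_i+\min\{p_i,\gamma_i(s_i)\}$. Interpolate linearly on $[-1,0]$, and continue with slope one below $-1$. Replacing the zero entries of $q$ by $-1$ gives a balanced $\tilde q$ with $\psi(\tilde q)=b+p$. The vector $v$ of Lemma~\ref{lem:bal} thus lies in $Z(b+p)$, and $\max\{q^*,0\}$ certifies $Cv-b$. Since $p=0$ is always permitted, $\mathcal V$ is non-empty.

(b) Let $q$ certify $p=Cv-b$, and let $y^\circ$ attain $r$. Then $v^\circ=\rho y^\circ$ satisfies
\begin{align}
c_i^Tv^\circ-b_i\le\rho(s_i-r)+\|b\|=\rho s_i.
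\label{eq:vcirc}
\end{align}
Suppose that $p_i>\varphi_i(s_i,\rho)$ for some $i$. Then $q_i>\rho$ and $c_i^T(v^\circ-v)<0$. By (\ref{eq:bal}), some $k$ has $c_k^T(v^\circ-v)>0$ and $q_k>\rho$. Thus $c_k^Tv^\circ-b_k>p_k\ge s_kq_k>\rho s_k$, contradicting (\ref{eq:vcirc}). Hence $p_i\le\varphi_i(s_i,\rho)\le Ks_i$ for all $i$, and $\min\{q,\rho\}$ is also a certificate.

(c) Fix $v\in\mathcal V$, let $q$ certify $p=Cv-b$, and let $\bar\gamma=\max\{\gamma(s),p\}$. Consider $v'=v+y$ with $y\ne0$, and write $p'=Cv'-b$.

Suppose that $p'\le\bar\gamma$. If $q_i>0$, then $\bar\gamma_i=p_i$ and $c_i^Ty\le0$. Therefore $\max_-q=\max_+q=0$. It follows that $p_i'=p_i$ where $q_i>0$, while $p_i'\le\bar\gamma_i=\gamma_i(s_i)$ elsewhere. So $q$ certifies $p'$.

Conversely, suppose that $p'$ has a certificate $q'$. If $c_i^Ty>0$ and $q_i>0$, then $q_i'>q_i$. If $c_i^Ty<0$, then $q_i'\le q_i$. Thus $\max_+q>0$ would imply $\max_+q'>\max_+q=\max_-q\ge\max_-q'$, which is impossible. So $q$, and by symmetry $q'$, vanishes wherever $p_i\ne p_i'$. Both rates are then at most $\gamma_i(s_i)$, so that $\max\{\gamma(s),p'\}=\bar\gamma$. This proves (\ref{eq:V}) and the independence of $v$.

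Finally, take $q\le\rho$ and new data $\hat s>0$, $\hat b$. The vector $p+\varphi(\hat s,q)-\varphi(s,q)$ is permitted at $\hat s$. By (a) and (\ref{eq:Z}), some $\hat v\in\mathcal V(\hat s,\hat b)$ satisfies
\begin{align}
|\hat v-v|\le\chi\big(\|\hat b-b\|+K\|\hat s-s\|\big).\notag
\end{align}
As $K$ is locally bounded, $\bar\gamma$ is locally Lipschitz.
\end{proof}

By (c), nothing is relaxed, that is, $\bar\gamma=\gamma$, whenever some velocity satisfies all inequalities $\dot h_i\le\gamma_i(s_i)$. The safety filter steers $x_2$ towards the polytope (\ref{eq:V}). It combines extremal aiming \cite{krasovskii} with a shrinking boundary layer, as in funnel control \cite{ilchmann}. Let $\Delta$ be the diameter of $\mathcal U$, and set
\begin{align}
\eta&=\frac{\mu}{2\big((2\chi+1)\Lambda+1+\max_i\ell_i\big)}\le\frac12,
\label{eq:eta}\\
\sigma&=\min\{1,\min_is_i\},\qquad \delta=\frac{\eta\sigma}{1+\|b\|}.\notag
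\end{align}
Let $u_{nom}(t,x)\in\mathcal U$ be piecewise continuous in $t$ and locally Lipschitz in $x$. The filter is
\begin{align}
u=\Pi_{\mathcal U}\Big(u_{nom}-\frac{\alpha}{\delta}\,e\Big),\qquad e=x_2-\Pi_{\mathcal V(s,b)}(x_2).
\label{eq:filter}
\end{align}
By Lemma~\ref{lem:V}(c) and \cite{yen}, it is locally Lipschitz in $(x,l,b)$ for $s>0$. It returns $u_{nom}$ whenever $x_2\in\mathcal V$, and it does not use $w$, $\ddot l$, or $T$.

\begin{theorem}[Forward invariance]
\label{thm:inv}
Suppose that (\ref{eq:F}) holds and that $\alpha\ge\Delta^2/(2\mu)$. For all bounds admissible on $[0,T)$ and all disturbances, every solution of (\ref{eq:sys}), (\ref{eq:filter}) that starts in
\begin{align}
\mathcal S_\varepsilon=\{(x_1,x_2,l,b)\mid s>0\ \land\ |e|\le\delta\}\notag
\end{align}
exists on $[0,T)$ and remains in $\mathcal S_\varepsilon$.
\end{theorem}
\begin{proof}
Consider the maximal interval on which the solution exists with $s>0$. There, $D=|e|$ and $\delta$ are locally Lipschitz in time. The derivative estimates below hold almost everywhere.

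\subsection{Motion of the permitted velocities}
Fix a time $t$ with $D>0$ at which $x_2$, $b$, and $D$ are differentiable. Let $v=x_2-e$ and $p=Cv-b$, with certificate $q\le\rho$. Then
\begin{align}
\dot s_i=-p_i-c_i^Te\ge-Ks_i-c_i^Te.
\label{eq:sdot}
\end{align}
For small $\tau\ge0$, the vector with entries
\begin{align}
q_i(\tau)=\frac{q_i}{1-\tau q_i}
\label{eq:qtau}
\end{align}
is balanced, because one increasing function is applied to all entries. Set $p_i(\tau)=\varphi_i(s_i(t+\tau),q_i(\tau))$ if $p_i=\varphi_i(s_i,q_i)$, and $p_i(\tau)=p_i$ otherwise. In the second case, $q_i=0$ and $p_i<\gamma_i(s_i)$. Hence $p(\tau)$ is permitted at $s(t+\tau)$ for small $\tau$.

The right derivative $\dot p_i$ at $\tau=0$ is either zero or the derivative of an active branch of $\varphi_i$. The branches $p_i=\gamma_i$ and $p_i=s_iq_i$ give, respectively,
\begin{align}
\gamma_i'\dot s_i&=-\gamma_i\gamma_i'-\gamma_i'c_i^Te,\notag\\
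\dot s_iq_i+s_iq_i^2&=-q_ic_i^Te.
\label{eq:cancel}
\end{align}
By (\ref{eq:gamma}), we can therefore write $\ddot l+\dot p=d^0+d^1$ with
\begin{align}
|d_i^0|\le\ell_i+a_i-\mu,\qquad \|d^1\|\le KD.
\label{eq:split}
\end{align}
Lemma~\ref{lem:V}(a) and (\ref{eq:Z}) provide $v(\tau)\in\mathcal V(s(t+\tau),b(t+\tau))$ with
\begin{align}
v(\tau)-v\in Z\big(b(t+\tau)-b+p(\tau)-p\big).\notag
\end{align}
Along some sequence $\tau\downarrow0$, the quotient $(v(\tau)-v)/\tau$ converges to a point $z^0+z^1$ with $z^0\in Z(d^0)$ and $|z^1|\le\chi KD$. Let $\nu=e/D$. Since $D(t+\tau)\le|x_2(t+\tau)-v(\tau)|$, we obtain
\begin{align}
\dot D\le\nu^T(u+w-z^0)+\chi KD.
\label{eq:Ddot}
\end{align}

\subsection{Use of the control authority}
By (\ref{eq:split}), $C_B^{-1}d_B^0-\mu\nu\in\mathcal Z_B$ for every basis $B$. Condition (\ref{eq:F}) and the convexity of $\mathcal U$ give $u^\circ=z^0-\mu\nu-w\in\mathcal U$. The variational inequality of the projection in (\ref{eq:filter}) yields
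\begin{align}
\frac{\alpha D}{\delta}\,\nu^T(u-u^\circ)&\le(u-u_{nom})^T(u^\circ-u)\notag\\
&\le\tfrac14|u^\circ-u_{nom}|^2\le\tfrac14\Delta^2.\notag
\end{align}
For $D\ge\delta$, it follows that $\nu^T(u-u^\circ)\le\mu/2$, and (\ref{eq:Ddot}) becomes
\begin{align}
\dot D\le-\mu/2+\chi KD.
\label{eq:Ddot2}
\end{align}

\subsection{Invariance of the boundary layer}
From $\sigma\le\min\{1,r\}$ we have $K\sigma/(1+\|b\|)\le\Lambda$. Suppose that $\delta<D<2\delta$. Then $KD\le2\eta\Lambda$ and $D\le1$. By (\ref{eq:sdot}), $\dot\sigma\ge-K\sigma-1$, so that
\begin{align}
\dot\delta\ge-\eta\big(\Lambda+1+\max_i\ell_i\big).\notag
\end{align}
Together with (\ref{eq:Ddot2}) and (\ref{eq:eta}), this gives $\dot D-\dot\delta\le0$. Hence $D-\delta$ cannot become positive.

\subsection{Positivity of the slacks}
Inequality (\ref{eq:sdot}) also holds for $e=0$. Since $D\le\delta\le\eta s_i$, it gives $\dot s_i\ge-(K+\eta)s_i$. The function $K$ is bounded on compact subintervals of $[0,T)$, independently of the state. Thus no slack tends to zero before $T$. As $u+w$ is bounded, the solution exists on $[0,T)$.
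\end{proof}

We now show that (\ref{eq:F}) cannot be weakened by any controller.

\begin{theorem}[Exact feasibility condition]
\label{thm:main}
For the system (\ref{eq:sys}) with constraints (\ref{eq:box}), the following statements are equivalent.
\begin{enumerate}
\item[(i)] Condition (\ref{eq:F}) holds.
\item[(ii)] For all initial data in $\mathcal S^{res}$, there is a locally Lipschitz feedback $u(x,l,b)\in\mathcal U$ that keeps all $h_i<0$ on $[0,T)$, for all $T\le\infty$, all bounds admissible on $[0,T)$, and all disturbances.
\item[(iii)] For all initial data in $\mathcal S^{res}$, all bounds admissible on $[0,\infty)$, and all constant disturbances, some input chosen with knowledge of the future keeps all $h_i\le0$.
\end{enumerate}
In particular, (ii) holds for the $m$ constraints (\ref{eq:box}) if and only if it holds for every $n$ of them with linearly independent directions.
\end{theorem}
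\begin{proof}
Assume (i). Initial data in $\mathcal S^{res}$ satisfy $s_i>0$ and $\dot h_i<\sqrt{2a_is_i}$. For small $\varepsilon$, they satisfy $\dot h_i\le\gamma_i(s_i)$, so $x_2\in\mathcal V$ with certificate $q=0$. Theorem~\ref{thm:inv} with a constant $u_{nom}$ gives (ii). Clearly, (ii) implies (iii).

Assume (iii), and fix a basis $B$, a constant $w\in\mathcal W$, and $\zeta>0$. Let $f(0)=\dot f(0)=0$, with $\ddot f=1$ on $[0,1)$, $\ddot f=-1$ on $[1,2)$, and $\ddot f=0$ afterwards. Then $0\le f\le1$. Choose $x_1(0)=0$ and, for $i\in B$,
\begin{align}
c_i^Tx_2(0)=a_i,\qquad l_i(t)=a_i/2+\zeta-\ell_if(t),\notag
\end{align}
so that $H_i=-\zeta$ initially. Let all other $l_i$ equal a large constant. The initial data then lie in $\mathcal S^{res}$. The bounds are admissible on $[0,\infty)$, because some point $y$ has $c_i^Ty<-\ell_i$ for all $i\in B$.

For the input given by (iii), let $\bar u=2\int_0^1(1-t)u(t)\,dt\in\mathcal U$. Then $x_1(1)=x_2(0)+(\bar u+w)/2$, and $h_i\le0$ at $t=1$ reads
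\begin{align}
c_i^T(\bar u+w)\le-(\ell_i+a_i)+2\zeta,\qquad i\in B.\notag
\end{align}
Letting $\zeta\to0$ and using compactness, we find $z\in\mathcal U+w$ with $c_i^Tz\le-(\ell_i+a_i)$ for all $i\in B$.

Now take any $y\in\mathbb{R}^n$. Replacing an index of $B$ by that of the opposite bound leaves $\mathcal Z_B$ unchanged, so we may assume that $y=-\sum_{i\in B}\lambda_ic_i$ with $\lambda_i\ge0$. The corresponding point $z$ satisfies
\begin{align}
y^Tz\ge\sum_{i\in B}\lambda_i(\ell_i+a_i)=\max_{z'\in\mathcal Z_B}y^Tz'.\notag
\end{align}
The support function of the compact convex set $\mathcal U+w$ thus dominates that of $\mathcal Z_B$, which proves (i). The last statement follows because (\ref{eq:F}) involves one basis at a time.
\end{proof}

If $\mathcal P(t)$ is merely non-empty, or if the initial inequalities are not strict, the theorem can be applied to the bounds $l_i+\zeta$. Under (\ref{eq:F}), the violation then stays below any prescribed $\zeta>0$.

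In the scalar case, one fixed filter is optimal for every single realization of the uncertainty, including initial states outside $\mathcal S^{res}$.

\begin{theorem}[Optimality for $n=1$]
\label{thm:scalar}
Let $n=1$ and $m$ be arbitrary, let (\ref{eq:F}) hold, and fix $\varepsilon\in(0,1)$ and $\alpha\ge\Delta^2/(2\mu)$. Take any initial state, any bounds admissible on $[0,T)$, and any disturbance. If some input with values in $\mathcal U$ keeps all $h_i<0$ on $[0,T)$, then so does the filter (\ref{eq:filter}).
\end{theorem}
\begin{proof}
Let $x_1^*$ be the position under the given input. Initially $s>0$, and if $|e|\le\delta$, then Theorem~\ref{thm:inv} applies. By symmetry, assume that $e<-\delta$. Condition (\ref{eq:F}) gives $\Delta\ge2\mu$ and hence $\alpha\ge\Delta$. As long as $e<-\delta$, the filter therefore applies $u=\max\mathcal U$, so that $x_1\ge x_1^*$. The slacks of the lower bounds are then at least those of $x_1^*$. For the upper bounds, $c_i=1$, and (\ref{eq:sdot}) gives $\dot s_i\ge-Ks_i$. So no slack tends to zero before $T$ during this phase. If the phase ends before $T$, it ends in $\mathcal S_\varepsilon$, and Theorem~\ref{thm:inv} applies from then on.
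\end{proof}

Without disturbances and input limits, the same mechanism works with no a priori limit on $\ddot l$. For $s>0$, let $V(s,b)$ be the vector of Lemma~\ref{lem:bal} for $\psi_i(\theta)=b_i+s_i\theta$.

\begin{theorem}[Instantaneous acceleration bound]
\label{thm:pointwise}
Let $\dot l$ be locally absolutely continuous, and let $\mathcal P(t)$ have an interior point for all $t\in[0,T)$. Every solution of $\dot x_1=V(l-Cx_1,\dot l)$ that starts in the interior of $\mathcal P(0)$ exists on $[0,T)$ and remains in the interior of $\mathcal P(t)$. Its velocity is locally absolutely continuous, and for almost all $t$,
\begin{align}
\ddot x_1(t)\in Z(\ddot l(t)),\qquad |\ddot x_1(t)|\le\chi\|\ddot l(t)\|.\notag
\end{align}
\end{theorem}
\begin{proof}
Write $CV=b+sq$ with $q$ balanced. Applying (\ref{eq:incl}) to the zero vector gives $V\in Z(b)$, so $q$ is locally bounded. By (\ref{eq:incl}) and (\ref{eq:Z}),
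\begin{align}
V(\hat s,\hat b)-V(s,b)\in Z(\hat b-b+\hat s\hat q-sq)
\label{eq:Vdiff}
\end{align}
for every balanced $\hat q$. The choice $\hat q=q$ shows that $V$ is locally Lipschitz. The argument after (\ref{eq:vcirc}), with $p=sq$, gives $q_i\le\rho$. Hence $\dot s_i=-s_iq_i\ge-\rho s_i$, and the solution remains in the interior. Finally, take $\hat s=s(t+\tau)$, $\hat b=b(t+\tau)$, and $\hat q=q(\tau)$ from (\ref{eq:qtau}). By (\ref{eq:cancel}) with $e=0$, we have $\hat s\hat q-sq=o(\tau)$. Dividing (\ref{eq:Vdiff}) by $\tau$ and letting $\tau\downarrow0$ completes the proof.
\end{proof}

The acceleration is thus a convex combination of the present accelerations of the intersection points $C_B^{-1}l_B$. In particular, the vehicle coasts whenever all bounds do, and the estimate carries over to every $L^p$ norm in time, $1\le p\le\infty$.

\section{Numerical Example}
\label{sec:example}

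The following values are computed directly from the formulas above. We take the altitude model of \cite{spiller} in SI units, with $\mathcal U=[-5.13,24.75]$ and $|w|\le5$, and let the corridor contract and expand as
\begin{align}
l_{ub}(t)=-l_{lb}(t)=15+10\cos(0.1t).\notag
\end{align}
Here $\ell=0.1$, and (\ref{eq:F}) holds exactly for $a\le0.03$.

At $t=5\pi$, the width is $30$ and the two approach rates sum to $2$. The unrelaxed RCBF inequalities limit this sum to
\begin{align}
\sqrt{2as_1}+\sqrt{2as_2}\le2\sqrt{30a}<1.9.\notag
\end{align}
Their common safe set is therefore empty at this time, and no choice of class-$\mathcal K$ functions can keep it invariant.

Let $a=0.03$ and $\varepsilon=0.01$, and consider the altitude $x_1=14$ at the same time. Then $s=(1,29)$ and $\gamma\approx(0.234,1.303)$. The certificate is $q_1=q_2\approx0.061$, which gives $\bar\gamma\approx(0.234,1.766)$ and $\mathcal V\approx\{-0.766\}$. The nearby bound keeps its braking curve, and only the distant one is relaxed. By Theorem~\ref{thm:inv}, the filter keeps the vehicle in the corridor from every state in $\mathcal S_\varepsilon$.

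Next, consider $n$ such vehicles, each with any positive number of corridors with $\ell=0.1$. Add constant two-sided limits on arbitrary altitude differences, with RCBF parameter $a'$ before normalization of $c_j$. A basis is a spanning forest of difference constraints with one corridor per tree. Every component of $z\in\mathcal Z_B$ is thus at most $\ell+a+(n-1)a'$ in magnitude, and (\ref{eq:F}) holds if $a+(n-1)a'\le0.03$. With such parameters, the actuators of the single vehicle suffice for a formation of any size, for as long as the constraints admit an interior point.

For a planar vehicle with $|u|\le u_{\max}$, $|w|\le w_{\max}$, common values $\ell$ and $a$, and $m\ge2$ directions spaced by $\pi/m$, the necessary and sufficient condition is
\begin{align}
u_{\max}\ge w_{\max}+\frac{\ell+a}{\sin(\pi/(2m))}.\notag
\end{align}

\section{Conclusions}

For a double integrator with independently moving two-sided constraints, condition (\ref{eq:F}) decides exactly whether the individual RCBF inequalities guarantee joint safety. It is checked on $n$ constraints at a time and is attained by a locally Lipschitz filter without preview. For $n=1$, the filter succeeds whenever any input satisfies the constraints strictly. For $n\ge2$, we do not claim that its safe set is maximal. The results assume fixed directions, matched disturbances, and exact measurements, and the gain of the filter grows without bound as a slack tends to zero.

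\begin{thebibliography}{99}

\bibitem{ames} A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{Proc. European Control Conf.}, 2019, pp. 3420--3431.

\bibitem{breeden} J. Breeden and D. Panagou, ``Robust control barrier functions under high relative degree and input constraints for satellite trajectories,'' \emph{Automatica}, vol. 155, 111109, 2023.

\bibitem{tan} X. Tan and D. V. Dimarogonas, ``Compatibility checking of multiple control barrier functions for input constrained systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022, pp. 939--944.

\bibitem{vertices} S. S. Mousavi, X. Tan, and A. D. Ames, ``From vertices to convex hulls: Certifying set-wise compatibility for CBF constraints,'' arXiv:2601.12885, 2026.

\bibitem{black} M. Black and D. Panagou, ``Consolidated control barrier functions: Synthesis and online verification via adaptation under input constraints,'' arXiv:2304.01815, 2023.

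\bibitem{yang} S. Yang and S. He, ``Joint-feasibility margin feedback for bounded-input second-order control barrier functions,'' arXiv:2610.16978, 2026.

\bibitem{compositions} J. Breeden and D. Panagou, ``Compositions of multiple control barrier functions under input constraints,'' in \emph{Proc. American Control Conf.}, 2023, pp. 3688--3695.

\bibitem{cohen} M. H. Cohen, E. Lavretsky, and A. D. Ames, ``Compatibility of multiple control barrier functions for constrained nonlinear systems,'' arXiv:2509.04220, 2025.

\bibitem{mousavi} S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, ``Feasibility and explicit safety filters for control barrier functions in linear systems,'' arXiv:2604.04235, 2026.

\bibitem{alyaseen} M. Alyaseen, N. Atanasov, and J. Cort\'es, ``Safe control of second-order systems with linear constraints,'' arXiv:2503.10953, 2025.

\bibitem{spiller} M. Spiller, E. Isbono, and P. Schitz, ``Feasibility of multiple robust control barrier functions for bounding box constraints,'' arXiv:2503.18524, 2025.

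\bibitem{bernard} P. Bernard, ``Lasry--Lions regularization and a lemma of Ilmanen,'' \emph{Rend. Semin. Mat. Univ. Padova}, vol. 124, pp. 221--229, 2010.

\bibitem{fefferman} C. Fefferman, A. Israel, and G. K. Luli, ``Finiteness principles for smooth selection,'' \emph{Geom. Funct. Anal.}, vol. 26, pp. 422--477, 2016.

\bibitem{schmeidler} D. Schmeidler, ``The nucleolus of a characteristic function game,'' \emph{SIAM J. Appl. Math.}, vol. 17, pp. 1163--1170, 1969.

\bibitem{kohlberg} E. Kohlberg, ``On the nucleolus of a characteristic function game,'' \emph{SIAM J. Appl. Math.}, vol. 20, pp. 62--66, 1971.

\bibitem{maschler} M. Maschler, J. A. M. Potters, and S. H. Tijs, ``The general nucleolus and the reduced game property,'' \emph{Int. J. Game Theory}, vol. 21, pp. 85--106, 1992.

\bibitem{yen} N. D. Yen, ``Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint,'' \emph{Math. Oper. Res.}, vol. 20, pp. 695--708, 1995.

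\bibitem{bental} A. Ben-Tal and M. Teboulle, ``A geometric property of the least squares solution of linear equations,'' \emph{Linear Algebra Appl.}, vol. 139, pp. 165--170, 1990.

\bibitem{krasovskii} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{ilchmann} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 7, pp. 471--493, 2002.

\end{thebibliography}

\end{document}
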